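# A Square-Root Law for Unsorted Equilibria in Metric Hedonic Games on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider hedonic games in which $n$ agents with real values form at most $k$ coalitions, and each agent minimizes its average distance to the other members of its coalition. Stable outcomes need not split the line into intervals. We determine how far from such a sorted outcome they can be.

List the agents by value, and call a maximal block of agents from one coalition a *run*. We show that a sequence of runs occurs in a jump (Nash) equilibrium of some instance if and only if no coalition is nested inside another. For all $2\le k\le n$, the maximum number of runs in a jump equilibrium is $\Theta(\sqrt{kn})$. For every fixed $k\ge2$, it is $(\pi+o(1))\sqrt{\gamma_k n}$ as $n\to\infty$, where $\gamma_k=k/8$ for even $k$ and $\gamma_k=(k-3)/8+6-4\sqrt2$ for odd $k$. In particular, the maximum for two coalitions is asymptotic to $\frac\pi2\sqrt n$. These results hold whether agents are happy or unhappy in isolation.

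## 1 Introduction

A language school offers $k$ classes and lets its students choose among them. Every student has a placement score and wants classmates with similar scores. One might expect each class to end up covering one range of scores. This need not happen: two classes can alternate along the scale although nobody wants to change class.

The school is an instance of the metric hedonic games of de la Haye, Lenzner, Soheil and Wunderlich [5]. For the average-distance cost, the same game was studied earlier by Milchtaich and Winter [9]. Both papers construct sorted equilibria and point out that unsorted ones exist. We ask which interleavings of coalitions can be stable, and how often stable coalitions can alternate.

**Example 1.1.** Let $k=2$, and consider the coalitions $A=\{-2,1,1\}$ and $B=\{0,0,0,4\}$, where agents are written as their values. The agents with values $-2,0,1,4$ pay $3,\frac43,\frac32,4$, respectively. Each would pay exactly the same after changing coalition, so the outcome is stable. From left to right, its four runs spell $ABAB$. ◁

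### 1.1 Model

**Agents and Costs.** We follow the terminology of [5]. An instance consists of $n$ agents with values $v_1\le\dots\le v_n$ and a bound $k$ on the number of coalitions. A *coalition structure* is a partition of the agents into at most $k$ coalitions.

In an Avg-Jump game, an agent's cost is its average distance to the other members of its coalition. An agent that is alone has cost $0$ in the *happy in isolation* (HIS) setting and cost $\infty$ in the *unhappy in isolation* (UIS) setting.

**Stability.** An agent may jump to another coalition, or open a new one if fewer than $k$ are in use. A structure is a *jump equilibrium* if no jump strictly lowers the cost of the jumping agent.

For a coalition $C$ with $m_C$ members, let
$$f_C(x)=\frac1{m_C}\sum_{i\in C}|x-v_i|.$$
If $m_C\ge2$, a member with value $v$ pays $\frac{m_C}{m_C-1}f_C(v)$. It would pay $f_D(v)$ after joining another coalition $D$. Hence it does not want to join $D$ if and only if
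$$f_C(v)\le\Bigl(1-\frac1{m_C}\Bigr)f_D(v).\tag{1}$$

The *span* of $C$ is the smallest closed interval containing its values. We call $C$ *uniform* if its span is a single point.

**Runs and Patterns.** Number the coalitions and list the agents by value, breaking ties by coalition number. A *run* is a maximal block of consecutive agents from the same coalition. The *pattern* is the word that records the coalition of each run. A sorted structure has one run per coalition.

A word is *nested* if, for some letters $A\ne B$, all occurrences of $B$ lie between the first and the last occurrence of $A$.

Let $R(n,k)$ be the largest number of runs in a jump equilibrium of any Avg-Jump instance with parameters $n$ and $k$. All our statements hold in both isolation settings, so the notation does not distinguish them.

### 1.2 Related Work

Hedonic games go back to Drèze and Greenberg [6], and their stability notions were developed by Bogomolnaia and Jackson [3]. Milchtaich and Winter [9] prove that Avg-Jump-HIS games have sorted equilibria, and they give an unsorted equilibrium. The same stability condition appears in clustering as individual preference stability. Ahmadi et al. [2] give a non-contiguous stable clustering on the line, and Aamand et al. [1] study approximate stability in general metrics.

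The closest work is that of de la Haye et al. [5], who extend the existence of sorted equilibria to other cost functions. For the average cost and $k=2$, they present structures with $4$, $6$ and $8$ runs on $12$, $24$ and $46$ agents [5, Lemma 3.8 and Appendix C]. They suggest that this family extends further and that it may be the only kind of unsorted equilibrium. We are not aware of an earlier nontrivial upper bound on the number of runs.

Several of our tools have classical origins. Up to sign, $f_C$ is the potential of a probability measure, and building such functions from straight lines is familiar from Chacon and Walsh [4]. One step of our characterization is the conversion of proper intervals into unit intervals, due to Roberts [10]. Lemma 3.4(a) is closely related to the planar centro-affine isoperimetric inequality (see Lutwak [7]). Square-root laws also govern the approximation of convex curves by polygons [8], which motivates our construction. We prove every statement that we use.

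### 1.3 Our Contribution

Table 1 summarizes our results.

| Avg-Jump, HIS or UIS | Result | Reference |
|---|---|---|
| Patterns of equilibria | exactly the non-nested ones | Theorem 2.3 |
| $R(n,k)$ for $2\le k\le n$ | $\Theta(\sqrt{kn})$ | Theorem 3.1(a) |
| $R(n,k)$ for fixed even $k\ge2$ | $(\pi+o(1))\sqrt{kn/8}$ | Theorem 3.1(b) |
| $R(n,k)$ for fixed odd $k\ge3$ | $(\pi+o(1))\sqrt{\bigl(\frac{k-3}8+6-4\sqrt2\bigr)n}$ | Theorem 3.1(b) |

*Table 1: Overview of the results. The $o(1)$ terms refer to $n\to\infty$.*

In Section 2, we show that nesting is the only obstruction to a pattern. The necessity of this condition is elementary and in the spirit of the segregation results of [9], and we do not claim it as new. The new part is its sufficiency. It confirms that the two-coalition examples of [5] extend to every even number of runs. It also shows that many other patterns occur for $k\ge3$.

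In Section 3, we determine how far these examples can be improved. Two coalitions with $r$ runs need $(4/\pi^2-o(1))r^2$ agents, and this is asymptotically attained. For fixed even $k$, it is asymptotically optimal to interleave the coalitions in separate pairs. For fixed odd $k$, one pair is replaced by a triple with unequal sizes, which explains the irrational constant.

## 2 Patterns of Equilibria

In this section, we translate stability into a property of convex functions and use it to characterize the patterns of equilibria.

### 2.1 Equilibria from Convex Functions

The function $f_C$ is convex and piecewise linear. Its slope starts at $-1$ and increases by $2/m_C$ for each member that it passes. Moreover,
$$f_C(a)+f_C(b)=b-a\quad\text{whenever $[a,b]$ contains the span of $C$.}\tag{2}$$

**Lemma 2.1.** *Let $C\ne D$ be coalitions of a jump equilibrium, with $C$ not uniform. Then the span of $D$ is not contained in the span of $C$, and $C$ and $D$ share no value.*

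*Proof.* Let $[a,b]$ be the span of $C$, and suppose that it contains the span of $D$. Adding (1) at $a$ and at $b$ and using (2) gives $b-a\le(1-1/m_C)(b-a)$, which is false.

Now suppose that $C$ and $D$ share a value $v$. By the first part, $D$ is not uniform. So $f_C$ and $f_D$ are positive, and (1) gives $f_C(v)<f_D(v)<f_C(v)$, a contradiction. ∎

Both of our constructions use the following lemma.

**Lemma 2.2.** *Suppose that for each $C\in\{1,\dots,k\}$ we are given an integer $m_C\ge2$, numbers $a_C<b_C$, and a convex piecewise linear function $g_C$ on $\mathbb R$. Suppose that all slopes of $g_C$ lie in $\{-1+2i/m_C:0\le i\le m_C\}$, and that its slopes on $(a_C,b_C)$ differ from $\pm1$. Let $V_C$ consist of $a_C$, $b_C$ and the breakpoints of $g_C$ between them. Assume that, for some $q\ge0$:*

*(i) $g_C(a_C)+g_C(b_C)-(b_C-a_C)=2q$ for all $C$;*

*(ii) $g_C(v)\le(1-1/m_C)\,g_D(v)$ for all $C\ne D$ and $v\in V_C$.*

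*Then some instance has a jump equilibrium with $k$ coalitions in which coalition $C$ has size $m_C$ and value set $V_C$.*

*Proof.* Take $g_C-q$ on $[a_C,b_C]$, and continue it with slope $-1$ to the left and slope $1$ to the right. The resulting convex function has breakpoint set $V_C$. Wherever its slope increases by $2i/m_C$, place $i$ members of $C$. This uses $m_C$ agents.

The function $f_C$ has the same slopes as the one just constructed, so the two differ by a constant. By (i) and (2), this constant is zero. Thus $f_C=g_C-q$ on $[a_C,b_C]$. Since the slopes of $g_C$ lie in $[-1,1]$, we also have $f_C\ge g_C-q$ everywhere.

For $v\in V_C$ and $D\ne C$, condition (ii) and $q\ge0$ give
$$f_C(v)=g_C(v)-q\le\Bigl(1-\frac1{m_C}\Bigr)(g_D(v)-q)\le\Bigl(1-\frac1{m_C}\Bigr)f_D(v).$$
All $k$ coalitions are in use and none is a singleton. So (1) establishes stability in both isolation settings. ∎

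### 2.2 Characterization of Patterns

**Theorem 2.3.** *Let $w$ be a word with $k$ distinct letters and no two equal adjacent letters. Then $w$ is the pattern of a jump equilibrium of some Avg-Jump instance with bound $k$ if and only if $w$ is not nested.*

*Proof.* Suppose that $B$ is nested inside $A$. Then $A$ has several runs, so it is not uniform, and its span contains that of $B$. Lemma 2.1 rules this out.

Conversely, let $w$ be a non-nested word of length $r$. Write every letter twice. In the doubled word, the first occurrences of the letters come in the same order as their last occurrences.

We choose rationals $p_1<\dots<p_{2r}$, one per position, such that the first and last occurrence of each letter are at distance exactly $1$. We do this from left to right. When a letter first occurs at $p$, it receives the *deadline* $p+1$.

- A last occurrence belongs to the unfinished letter with the earliest deadline. We place it at that deadline.
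- Any other position is placed after the previous one and before all pending deadlines.

Next, fix an integer $K>p_{2r}$ and set
$$t_i=1+\frac1{K-p_i},\qquad x_i=\frac{t_i-1/t_i}2,\qquad y_i=\frac{t_i+1/t_i}2.$$
The $x_i$ are increasing. The points $(x_i,y_i)$ are rational and lie on the hyperbola $y=\sqrt{1+x^2}$, which is strictly convex and has slopes in $(-1,1)$.

For each letter $C$, let $a_C$ and $b_C$ be the abscissae of its first and last point. Let $g_C$ interpolate the points of $C$ linearly, and continue it with slope $-1$ to the left and slope $1$ to the right. Then $g_C$ is convex and has a breakpoint at each point of $C$. Everywhere else, it lies strictly above the hyperbola.

Hence $0<g_C(v)<g_D(v)$ for all $v\in V_C$ and $D\ne C$. All slopes are rational. So the slope requirement and condition (ii) of Lemma 2.2 hold if every $m_C$ is a sufficiently large common multiple of twice their denominators.

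Finally, let $i$ and $j$ be the first and last position of $C$. Since $p_j=p_i+1$,
$$(y_i+x_i)+(y_j-x_j)=t_i+\frac1{t_j}=2.$$
Thus condition (i) holds with $q=1$, and Lemma 2.2 yields an equilibrium with pattern $w$. ∎

For comparison, consider the other two cost functions of [5]. The Max cost is the largest distance to another member. The Cutoff cost is the fraction of other members at distance greater than a threshold $\lambda$. They show the two extreme behaviors, as we verify in Appendix A.

**Observation 2.4.** *If all values are distinct, every jump equilibrium for the Max cost is sorted. For the Cutoff cost, $k\ge2$ and $n\ge2k$, some instance with distinct values has a jump equilibrium with $n$ runs.*

## 3 Number of Runs

The proof of Theorem 2.3 may use very many agents. We now determine how many runs a population of size $n$ can sustain. For $j\ge1$ and $k\ge2$, define
$$c_j=\frac{j-1}{(1+\sqrt{j-1})^2},\qquad \gamma_k=\begin{cases}k/8,&k\text{ even},\\ (k-3)/8+c_3,&k\text{ odd}.\end{cases}$$
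Note that $c_2=1/4$ and $c_3=6-4\sqrt2$.

**Theorem 3.1.** *The following hold for Avg-Jump games, in both the HIS and the UIS setting.*

*(a) $R(n,k)=\Theta(\sqrt{kn})$ for $2\le k\le n$, with absolute constants.*

*(b) For every fixed $k\ge2$, we have $R(n,k)=(\pi+o(1))\sqrt{\gamma_kn}$ as $n\to\infty$.*

The lower bounds are Corollary 3.3. The upper bounds are Lemmas 3.6 and 3.8.

### 3.1 Lower Bound

**Lemma 3.2.** *For $j\in\{2,3\}$, there are instances with $n$ agents that have a jump equilibrium with $j$ coalitions, none a singleton, and at least $(\pi-o(1))\sqrt{c_jn}$ runs.*

*Proof sketch.* The tangent to the hyperbola $y=\sqrt{1+x^2}$ at $x=\tan\omega$ is the line $x\sin\omega+\cos\omega$. We let each $g_C$ be the upper envelope of slightly scaled tangents at nearly equally spaced angles, with different offsets for different coalitions. An angular step $\beta$ gives relative differences of order $\beta^2$ between the envelopes. Condition (1) requires order $1/n$, and there is room for about $\pi/\beta$ steps. For $j=3$, every second run belongs to one larger coalition, and the other two take turns. The full proof is in Appendix B. ∎

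**Corollary 3.3.** *We have $R(n,k)\ge(\pi-o(1))\sqrt{\gamma_kn}$ as $n/k\to\infty$, uniformly in $k\ge2$. Moreover, $R(n,k)=\Omega(\sqrt{kn})$ for all $2\le k\le n$.*

*Proof.* Write $k$ as a sum of twos, with a single three if $k$ is odd. The numbers $c_j$ of these parts add up to $\gamma_k$. Give a part of size $j$ a total of $nc_j/\gamma_k$ agents, rounded up or down so that the totals sum to $n$. Apply Lemma 3.2 to each part.

Place the parts at mutual distances exceeding all their diameters. Then no agent wants to jump to another part. The number of runs is at least
$$(\pi-o(1))\sum c_j\sqrt{n/\gamma_k}=(\pi-o(1))\sqrt{\gamma_kn}.$$

If $n/k$ is bounded, we instead use $\min\{k,\lfloor n/2\rfloor\}\ge k/3$ uniform coalitions with distinct values and at least two members each. All costs are zero, and the number of runs is $\Omega(\sqrt{kn})$. ∎

### 3.2 Upper Bound

Fix a jump equilibrium and delete its uniform coalitions. Each forms a single run, so we lose at most $2k$ runs. The remaining coalitions satisfy (1) and have positive functions $f_C$. By Lemma 2.1, they share no values. These are the only properties that we use, and they survive the deletion of further coalitions.

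Define the *angle* of $C$ at $x$ as
$$\alpha_C(x)=\arcsin f_C'(x)\in[-\pi/2,\pi/2],$$
using the right derivative. It is a non-decreasing step function.

**Lemma 3.4.** *Every non-uniform coalition $C$ satisfies*
$$\text{(a)}\quad\int_{\mathbb R}\frac{\cos\alpha_C(x)}{f_C(x)}\,dx\le\pi,\qquad\qquad\text{(b)}\quad\int_{\operatorname{span}C}\frac{dx}{f_C(x)}\le2+2\ln m_C.$$

*Proof.* Translate the values so that the mean of $C$ is $0$, and write $f=f_C$. Then $f(x)\ge|x|$, with strict inequality in the interior of the span.

For (a), the integrand vanishes outside the span. In its interior, let $\theta(x)=\arcsin(x/f(x))$. Away from breakpoints, we have $f-xf'>0$ and
$$(f-xf')^2-(f^2-x^2)(1-f'^2)=(x-ff')^2\ge0.$$
Therefore
$$\theta'=\frac{f-xf'}{f\sqrt{f^2-x^2}}\ge\frac{\sqrt{1-f'^2}}f=\frac{\cos\alpha_C}f.$$
Since $\theta$ is continuous with values in $(-\pi/2,\pi/2)$, integration gives (a).

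For (b), let $L$ be the length of the span. The span lies in $[-L,L]$, and the two extreme members give $f\ge L/m_C$. Integrating $1/\max\{|x|,L/m_C\}$ over $[-L,L]$ gives $2+2\ln m_C$. ∎

A *border* $e$ is a pair of consecutive values $a<b$ that belong to different coalitions $A$ and $B$, respectively. We call $[a,b]$ its *gap*. The number of runs is at most one more than the number of borders.

Every $f_C$ is affine on the gap, and we write $\alpha_C(e)$ for its angle there. Put
$$\ell_e=b-a,\qquad\varphi_e=\min_{[a,b]}\min\{f_A,f_B\},\qquad h_e=\frac{m_Am_B}{m_A+m_B}.$$
By (1), we have $f_B(a)-f_A(a)\ge f_B(a)/m_A$ and $f_A(b)-f_B(b)\ge f_A(b)/m_B$. Adding these gives
$$1\le h_e\bigl(\sin\alpha_A(e)-\sin\alpha_B(e)\bigr)\frac{\ell_e}{\varphi_e}.\tag{3}$$
The same two inequalities show that $f_A$ and $f_B$ meet in the gap. Both are $1$-Lipschitz, so on the gap they take values in $[\varphi_e,\varphi_e+2\ell_e]$.

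We associate two quantities with $e$. The first is the length $\Delta_e$ of the interval
$$J_e=[\alpha_B(e),\alpha_A(e)],$$
which is positive by (3). The second is
$$T_e=\sum_Cm_C\int_a^b\frac{\cos\alpha_C(x)}{f_C(x)}\,dx,$$
where the sum runs over all coalitions. Gaps have disjoint interiors, so Lemma 3.4(a) gives
$$\sum_eT_e\le\pi n.\tag{4}$$

Call $t\in(-\pi/2,\pi/2)$ *generic* if it is not a value of any $\alpha_C$. Only finitely many $t$ are not generic. Let $F_t$ be the multigraph on the coalitions that has an edge $AB$ for each border $e$ between $A$ and $B$ with $t\in J_e$.

**Lemma 3.5.** *For generic $t$, the multigraph $F_t$ is a forest. In particular, it has no parallel edges.*

*Proof.* Let $S$ be a nonempty set of coalitions, and delete all others. Every border between two coalitions of $S$ remains a border, with the same interval $J_e$.

Go through the remaining distinct values from left to right. At each value, record the angle of its coalition just before and just after that value. The recorded sequence starts at $-\pi/2$ and ends at $\pi/2$. It rises at each value, is constant between consecutive values of the same coalition, and falls through $J_e$ at each border $e$.

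Each coalition of $S$ causes exactly one upward crossing of $t$. So there are exactly $|S|-1$ downward crossings. Hence $S$ spans at most $|S|-1$ edges of $F_t$, which excludes cycles. ∎

Thus a generic point lies in at most $k-1$ intervals $J_e$. An interval containing a given point also contains all nearby points on at least one side. So every point lies in at most $2k$ intervals. Also, for every finite union of intervals $U$,
$$\sum_{e:\,J_e\subseteq U}\Delta_e\le k\,|U|.\tag{5}$$

For $0<\delta\le1$, call a border *$\delta$-regular* if $\Delta_e\le\delta$ and $\ell_e\le\delta\varphi_e$.

**Lemma 3.6.** *At most $O\bigl(\delta^{-1}(k+\sum_C\ln m_C)\bigr)$ borders are not $\delta$-regular. Every set $E$ of $\delta$-regular borders satisfies*
$$|E|^2\le3\pi n\sum_{e\in E}\Delta_e.\tag{6}$$
*Consequently, $R(n,k)=O(\sqrt{kn})$ for $2\le k\le n$.*

*Proof.* By (5), at most $k\pi/\delta$ borders have $\Delta_e>\delta$.

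Consider a border with $\ell_e>\delta\varphi_e$ and left coalition $A$. At most $k$ borders start at the largest value of their left coalition. In all other cases, the gap lies in the span of $A$, and
$$\int_a^b\frac{dx}{f_A(x)}\ge\frac{\ell_e}{\varphi_e+2\ell_e}\ge\frac\delta3.$$
Lemma 3.4(b) now gives the first claim.

Next, let $e$ be $\delta$-regular, and omit $e$ from the angles. Since $\Delta_e\le1$,
$$\sin\alpha_A-\sin\alpha_B=(\cos\alpha_A+\cos\alpha_B)\tan(\Delta_e/2)\le(\cos\alpha_A+\cos\alpha_B)\Delta_e.$$
Moreover, $h_e\le\min\{m_A,m_B\}$, and $f_A,f_B\le3\varphi_e$ on the gap. So (3) implies $1\le3\Delta_eT_e$. Take square roots, sum over $E$, and apply Cauchy–Schwarz and (4). This gives (6).

Finally, take $\delta=1$. By (5) and (6), there are $O(\sqrt{kn})$ regular borders. The number of other borders is also $O(\sqrt{kn})$, because $\sum_C\ln m_C\le2\sum_C\sqrt{m_C}\le2\sqrt{kn}$. ∎

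The leading constant comes from an extremal problem on forests. Its proof is in Appendix B.

**Lemma 3.7.** *Let $k\ge2$, and let $F$ be a forest on at most $k$ vertices with positive weights $m_C$. For an edge $e=AB$, let $h_e=m_Am_B/(m_A+m_B)$, and let $M_e$ be the total weight of the component containing $e$. Then $\sum_eh_e/M_e\le\gamma_k$.*

**Lemma 3.8.** *For every fixed $k\ge2$, we have $R(n,k)\le(\pi+o(1))\sqrt{\gamma_kn}$.*

*Proof sketch.* After discarding $o(\sqrt n)$ borders, the coalitions in one component of $F_t$ have almost equal functions and angles on all gaps of that component. All of them therefore contribute to $T_e$, and (3) improves to $1/(\Delta_eT_e)\le(1+o(1))h_e/M_e$. Summing with Lemma 3.7 and integrating over $t$ gives $\sum_e1/T_e\le(1+o(1))\pi\gamma_k$. Cauchy–Schwarz and (4) then give the bound. The full proof is in Appendix B. ∎

## Conclusion

For the average-distance cost, every non-nested pattern is stable in some instance, but the size of the population limits the number of runs to $\Theta(\sqrt{kn})$. For fixed $k$, our construction and our upper bound agree in the leading constant.

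Some questions remain. The construction attains this constant whenever $n/k\to\infty$, whereas we prove the matching upper bound only for fixed $k$. It would also be interesting to know whether $R(n,2)\le\frac\pi2\sqrt n$ holds without an error term. Example 1.1 comes close, with four runs against $\frac\pi2\sqrt7\approx4.16$. Finally, we characterize the patterns that occur in some instance. We do not characterize the value profiles that admit an unsorted equilibrium, a question raised in [5].

## A Omitted Details from Section 2

*Proof of Observation 2.4.* For the Max cost, suppose that two coalitions have intersecting spans $[a,b]$ and $[a',b']$ with $a<a'<b$. If $b'<b$, the agent at $a$ improves by jumping.

Otherwise $b<b'$. Stability of the agent at $b$ requires $b-a\le b'-b$, and stability of the agent at $a'$ requires $b'-a'\le a'-a$. This gives the contradiction
$$b-a\le b'-b<b'-a'\le a'-a<b-a.$$

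For the Cutoff cost, space the values more than $\lambda$ apart and assign them to the $k$ coalitions cyclically. Every agent pays $1$ and would pay $1$ after any jump. ∎

## B Omitted Details from Section 3

*Proof of Lemma 3.2.* Fix $\varepsilon\in(0,1)$ and let $n$ be large. Implicit constants may depend on $\varepsilon$.

**Sizes.** Put $d=j-1\in\{1,2\}$. We use one *hub* coalition $H$ and $d$ *leaf* coalitions. Choose their sizes with sum $n$ such that, for each leaf $L$,
$$m_H=\frac n{1+\sqrt d}+O(1),\qquad m_L=\frac n{\sqrt d\,(1+\sqrt d)}+O(1).$$
Define
$$\beta=\sqrt{\frac{1+\varepsilon}{c_jn}},\qquad\kappa_H=\frac{2d}{1+\sqrt d},\qquad\kappa_L=\frac{2d\sqrt d}{1+\sqrt d}.$$
Then $\kappa_H+\kappa_L=2d$, and every coalition $C$ satisfies
$$\frac{\kappa_C\beta^2}2=\frac{1+\varepsilon}{m_C}+O(n^{-2}).\tag{7}$$

**The periodic pattern.** The hub *owns* the even integers. If $d=1$, the leaf owns the odd integers. If $d=2$, the two leaves own the residue classes $1$ and $3$ modulo $4$.

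Let $X_C$ be the set of midpoints between consecutive integers owned by $C$. Put $\rho_H=0$ and $\rho_L=d^2-\kappa_L$, and define the Lipschitz functions
$$\psi_C(s)=\rho_C-\operatorname{dist}(s,X_C)^2.$$
We claim that
$$\psi_D(i)-\psi_C(i)\ge\kappa_C\quad\text{whenever $C$ owns $i$ and $D\ne C$.}\tag{8}$$

- For $d=1$, we have $\kappa_H=\kappa_L=1$. At any integer, the owner has value $-1$ and the other coalition has value $0$.
- For $d=2$, we have $\rho_L=\kappa_H$. At an even integer, the hub has value $-1$ and both leaves have value $\kappa_H-1$. At an odd integer, the owner has value $-\kappa_L$, the hub has value $0$, and the other leaf has value $\kappa_H>0$.

This proves (8).

**The functions.** Let $\sigma_C=\exp(\rho_C\beta^2/2)=1+O(1/n)$. For every $s\in X_C$ with $|s\beta|\le\pi/2-\varepsilon/2$, choose an angle $\omega_{C,s}=s\beta+O(1/n)$ such that
$$\sigma_C\sin\omega_{C,s}\in\{-1+2i/m_C:0<i<m_C\}.$$
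This is possible because, in this range, the sine stays away from $\pm1$ and its derivative stays away from $0$. Set
$$g_C(x)=\max_s\ \sigma_C\,(x\sin\omega_{C,s}+\cos\omega_{C,s}).$$
Its slopes are as required in Lemma 2.2. For $|\theta|<\pi/2$,
$$g_C(\tan\theta)\cos\theta=\sigma_C\max_s\cos(\theta-\omega_{C,s}).$$
The maximum is attained at the nearest angle. So the breakpoints of $g_C$ correspond to midpoints of consecutive angles. They have the form $\tan(i\beta+O(1/n))$ with $i$ owned by $C$.

For $|\theta|\le\pi/2-3\varepsilon/4$, the nearest angle is at distance $\beta\operatorname{dist}(\theta/\beta,X_C)+O(1/n)$ from $\theta$. Since $\ln\cos z=-z^2/2+O(z^4)$, we get
$$\ln\bigl(g_C(\tan\theta)\cos\theta\bigr)=\frac{\beta^2}2\psi_C(\theta/\beta)+O(n^{-3/2}).\tag{9}$$

Suppose that $\theta=i\beta+O(1/n)$ lies in this range and that $C$ owns $i$. Then $\theta/\beta=i+O(n^{-1/2})$. For $D\ne C$ and large $n$, equations (7)–(9) give
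$$\ln\frac{g_D(\tan\theta)}{g_C(\tan\theta)}\ge\frac{1+\varepsilon}{m_C}-O(n^{-3/2})\ge-\ln\Bigl(1-\frac1{m_C}\Bigr).\tag{10}$$

**The endpoints.** Let $N$ be the largest even integer with $N\beta\le\pi/2-\varepsilon$. For each coalition $C$, choose $s_C\in\{-1,0,1\}$ such that $C$ owns $N+s_C$. Since $4$ divides $2N$, it also owns $-N+s_C$. Put
$$a_C=\tan((-N+s_C)\beta),\qquad b_C^0=\tan((N+s_C)\beta).$$
Let $\chi(\theta)=\sec\theta-\tan\theta$ and $q=\chi(N\beta)>0$. By (9), we have $g_C(\tan\theta)=\sec\theta+O(1/n)$ at both points. Therefore
$$\begin{aligned}
g_C(a_C)+a_C+g_C(b_C^0)-b_C^0&=\chi((N-s_C)\beta)+\chi((N+s_C)\beta)+O(1/n)\\
&=2q+O(1/n),
\end{aligned}$$
where the last step uses Taylor's theorem and $\beta^2=O(1/n)$.

All slopes of $b\mapsto g_C(b)-b$ are bounded above by a negative constant. Hence some $b_C=b_C^0+O(1/n)$ satisfies condition (i) of Lemma 2.2 exactly.

Every point of $V_C$ now has the form $\tan(i\beta+O(1/n))$, where $C$ owns $i$ and $|i|\le N+1$. So (10) gives condition (ii), and Lemma 2.2 yields a jump equilibrium with $n$ agents.

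**Counting runs.** Each integer $i$ with $|i|\le N-2$ contributes a value to its owner. These values are ordered like the integers, because $1/n=o(\beta)$. Consecutive integers have different owners. So the number of runs is at least
$$2N-3\ge(\pi-2\varepsilon)\sqrt{\frac{c_jn}{1+\varepsilon}}-7.$$
Since $\varepsilon$ was arbitrary, the lemma follows. ∎

*Proof of Lemma 3.7.* Consider a component with $j\ge2$ vertices and total weight $M$. Root it at a vertex of largest weight $m_0$, and let $z=1/(1+\sqrt{j-1})$.

The expression $xy/(x+y)$ is increasing in both variables. So the edge $e$ from a vertex of weight $m$ to its parent satisfies
$$h_e\le\frac{m_0m}{m_0+m}\le z^2m_0+(1-z)^2m,$$
where the second inequality is Cauchy–Schwarz. Since $(j-1)z^2=(1-z)^2=c_j$, the sum of $h_e$ over the component is at most $c_jM$.

Add isolated vertices until the forest has exactly $k$ vertices, and note that $c_1=0$. It remains to bound the sum of the numbers $c_j$ over the components.

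We have $c_2=2/8$ and $0<3/8-c_3<1/16$. Every other $j$ satisfies $j/8-c_j\ge1/16$:

- for $j=1$, this is immediate;
- for $j=4$, we have $c_4<7/16$;
- for $5\le j\le10$, we have $c_j\le c_{10}=9/16$;
- for $j\ge11$, we have $c_j<1$.

So the sum is at most $k/8$. If $k$ is odd, some component has a size other than $2$, and the sum is at most $k/8-(3/8-c_3)=\gamma_k$. ∎

*Proof of Lemma 3.8.* Let $\delta=n^{-1/4}$ and $\eta=n^{-1/8}$. All error terms depend only on $n$ and $k$, and not on the equilibrium.

**Windows.** We choose a finite set $P$ that contains the endpoints of all spans. The open intervals between consecutive points of $P$ are called *windows*. We require the following for every window $W$ and coalition $C$:

- the angle $\alpha_C$ varies by at most $\delta$ on $W$;
- if $W$ lies in the span of $C$, then $\ln f_C$ varies by at most $\delta$ on $W$.

Each $\alpha_C$ is monotone with total variation $\pi$. Since $|(\ln f_C)'|\le1/f_C$, Lemma 3.4(b) shows that $\ln f_C$ has total variation $O(\log n)$ on the span of $C$. So we can take $|P|=O(\delta^{-1}\log n)$.

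Let $Z$ be the set of all numbers $\alpha_C(p)$, where $p\in P$ and $C$ is a coalition. Then $|Z|=O(\delta^{-1}\log n)$ as well.

**Typical borders.** Call a border $e$ *typical* if:

1. it is $\delta$-regular;
2. its gap contains no point of $P$;
3. $J_e$ contains no point of $Z$;
4. $J_e\subseteq[-\pi/2+\eta,\pi/2-\eta]$.

By Lemma 3.6, only $O(\delta^{-1}\log n)$ borders violate condition 1. The same bound holds for conditions 2 and 3, because a point lies in at most two gaps and in at most $2k$ intervals $J_e$.

If a $\delta$-regular border violates condition 4, then $J_e$ lies within distance $\eta+\delta$ of $\pi/2$ or of $-\pi/2$. By (5) and (6), there are $O(\sqrt{\eta n})$ such borders. Thus all but $o(\sqrt n)$ borders are typical.

**Components lie in windows.** Fix a generic $t$ with $|t|\le\pi/2-\eta$. Let $G_t$ be the subforest of $F_t$ formed by the typical borders. Let $K$ be a component of $G_t$ with at least one edge, and let $M$ be the total size of its coalitions.

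We claim that all gaps of the edges of $K$ lie in a single window. It suffices to consider two edges $e,e'$ that share a coalition $C$, with $e$ to the left of $e'$. If their windows differ, some $p\in P$ lies between their gaps, and so
$$\alpha_C(e)\le\alpha_C(p)\le\alpha_C(e').$$
Both $J_e$ and $J_{e'}$ contain $t$, so their union is an interval. It contains $\alpha_C(e)$ and $\alpha_C(e')$, and hence it contains $\alpha_C(p)\in Z$. This contradicts condition 3 and proves the claim. Let $W$ be the common window.

**Estimates within a window.** Let $C$ be a vertex of $K$, and let $e$ be an edge of $K$ incident to $C$. Since $\alpha_C(e)\in J_e$, we have $|\alpha_C-t|\le2\delta$ throughout $W$.

Also, $\alpha_C(e)\ne\pm\pi/2$, so the gap of $e$ lies in the span of $C$. As $W$ contains no endpoint of a span, all of $W$ lies in the span of $C$. Hence $\ln f_C$ varies by at most $\delta$ on $W$.

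For every edge $AB$ of $K$, the functions $f_A$ and $f_B$ meet in $W$. Since $K$ is connected, all numbers $f_C(x)$ with $C\in K$ and $x\in W$ lie within a factor $\exp(k\delta)$ of each other.

Furthermore, $\cos t\ge\sin\eta$ and $\delta=o(\eta)$. Therefore $\cos u=(1+o(1))\cos t$ whenever $|u-t|\le2\delta$.

Now let $e$ be any edge of $K$. Keeping only the coalitions of $K$ in the definition of $T_e$, we obtain
$$T_e\ge(1-o(1))\,M\,\frac{\ell_e\cos t}{\varphi_e}.$$
Applying the mean value theorem to the sine in (3) gives
$$1\le(1+o(1))\,h_e\Delta_e\,\frac{\ell_e\cos t}{\varphi_e}.$$
Together, these yield
$$\frac1{\Delta_eT_e}\le(1+o(1))\frac{h_e}M.$$

**Summation.** Summing over the components of $G_t$ and using Lemma 3.7 gives
$$\sum_{e\text{ typical}:\ t\in J_e}\frac1{\Delta_eT_e}\le(1+o(1))\gamma_k.$$
This holds uniformly for all generic $t\in(-\pi/2,\pi/2)$, since the sum is empty when $|t|>\pi/2-\eta$. Each $J_e$ has length $\Delta_e$, so integration over $t$ gives
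$$\sum_{e\text{ typical}}\frac1{T_e}\le(1+o(1))\pi\gamma_k.$$

By Cauchy–Schwarz and (4), the number $Q$ of typical borders satisfies
$$Q^2\le\Bigl(\sum_{e\text{ typical}}T_e\Bigr)\Bigl(\sum_{e\text{ typical}}\frac1{T_e}\Bigr)\le(1+o(1))\,\pi^2\gamma_kn.$$
The remaining borders and the deleted uniform coalitions account for only $o(\sqrt n)$ further runs. ∎
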